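# The Size of D-Optimal Second-Order Designs on the Cube: A Lower Bound, a Nearly Quadratic Construction, and Exact Designs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Information-based optimal subdata selection (IBOSS) starts from an optimal approximate design. For the second-order model in $p$ variables on the cube, the D-optimal designs used by He, Li, Song, and Yang (2022) have more than $2^p$ support points, although the model has only $m=(p+1)(p+2)/2$ parameters. The standard reduction by orthogonal arrays brings this number down to order $p^3$. We determine the smallest possible number up to a polylogarithmic factor. For every $p\ge 9$ we construct a D-optimal approximate design with $O(p^2\log^3p)$ support points, and we prove that every D-optimal design has at least $(4/3-o(1))m$ support points. When $p$ is a power of two, the construction also gives an exact design with $O(p^2\log^3p)$ runs and D-efficiency $1-O(p^{-3})$. The constants in the upper bounds are large, so these bounds describe growth in $p$ rather than practical run sizes.

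**Keywords:** BCH code, D-optimality, IBOSS, Orthogonal array, Support size

## 1 Introduction

When a dataset is too large to analyze in full, optimal design theory can suggest which rows to keep. Wang, Yang, and Stufken (2019) introduced the IBOSS method on this basis for first-order models. He et al. (2022) extended it to models with quadratic and interaction terms, in three steps: characterize the optimal design, derive an algorithm from the characterization, and study its asymptotic behavior. Between the first two steps they meet two obstacles. The D-optimal design is not unique, and the optimal designs they describe call for very many points with several extreme coordinates. Their algorithm therefore imitates only the one-dimensional projections of the optimum. This raises the question of how far the non-uniqueness can be used to reduce the number of points.

Let $N(p)$ be the smallest number of support points of a D-optimal design for the second-order model on $[-1,1]^p$. The optimal information matrix goes back to Kiefer (1961) and Kôno (1962); see also Bos (2022). Farrell, Kiefer, and Walbran (1967) introduced the term *absolutely minimal* for optimal designs of smallest support, and Pesotchinsky (1975) pursued small supports for this model. Harman, Filová, and Rosa (2024) developed a general method for enumerating minimal optimal designs and applied it to related models with few factors.

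Little appears to be known about the growth of $N(p)$. Nonsingularity gives $N(p)\ge m=(p+1)(p+2)/2$, and Carathéodory's theorem gives $N(p)=O(p^4)$. The best order we know of comes from replacing each full set of sign changes by an orthogonal array of strength four. Victoir (2004) and Kuperberg (2006) developed this classical device systematically for cubature formulas. Apart from the origin, Kôno's design has $p+1$ patterns of zeros, and arrays with $O(p^2)$ runs exist, so $N(p)=O(p^3)$. No choice of one such array per pattern can do better in order (Section 2.2).

This paper makes three contributions. The first and main one is an explicit D-optimal design with $O(p^2\log^3p)$ support points, which shows that $N(p)=p^{2+o(1)}$. Each pattern with one zero receives far too few runs to form an array of strength four, and the unwanted moments cancel between patterns instead. Two ingredients are borrowed. The parity checks are those of BCH codes (Hocquenghem, 1959; Bose & Ray-Chaudhuri, 1960). Labeling by irreducible polynomials of several degrees comes from the construction of infinite Sidon sequences by Cilleruelo (2014), which followed Ruzsa (1998). The new ingredient is a dyadic scheme in which the label of a variable depends on its distance from the zero coordinate.

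The second contribution is the lower bound $N(p)\ge(4/3-o(1))m$. Thus, for large $p$, a D-optimal design cannot be even nearly saturated.

The third contribution concerns exact designs, which are the natural targets for subdata. When $p$ is a power of two, we obtain D-efficiency $1-O(p^{-3})$ with $O(p^2\log^3p)$ runs.

Section 2 presents the lower bound and the construction. Section 3 treats exact designs, and Section 4 discusses related issues. The proofs are in the Appendix.

## 2 Small optimal designs for second-order models

### 2.1 Model setup and information matrix

Let $p\ge2$, and let $\boldsymbol f(\boldsymbol z)$ be the vector of the $m$ monomials of degree at most two in $\boldsymbol z=(z_1,\dots,z_p)^T\in[-1,1]^p$. The model is

$$y=\boldsymbol\beta^T\boldsymbol f(\boldsymbol z)+\varepsilon, \tag{2.1}$$

with uncorrelated errors of mean zero and equal variance. An approximate design $\xi$ is a probability measure on the cube with finite support. Its information matrix is $I(\xi)=\mathrm E_\xi\,\boldsymbol f(\boldsymbol z)\boldsymbol f^T(\boldsymbol z)$, whose entries are precisely the moments of $\xi$ of degree at most four. A design is D-optimal if it maximizes $\det I(\xi)$. Since $\log\det$ is strictly concave, all D-optimal designs have the same information matrix $I^*$.

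As in He et al. (2022), $\Theta_l$ denotes the set of points with $l$ coordinates equal to $\pm1$ and the rest equal to $0$. Thus $\Theta_p$ consists of the corners, $\Theta_{p-1}$ of the midpoints of edges, and $\Theta_0$ of the origin.

### 2.2 Step 1: Characterization and a lower bound

We take the form of $I^*$ as known (Kôno, 1962; Farrell et al., 1967; He et al., 2022, Theorem 1). Put

$$\tau=\frac{4}{2p+7+\sqrt{4p^2+12p+17}},\qquad a^*=\frac{(p+3)\{p-(p-1)\tau\}}{(p+1)(p+2)},\qquad b^*=a^*(1-\tau). \tag{2.2}$$

Rationalizing $\tau$ turns these into formulas (2.8) and (2.9) of He et al. (2022). A design is D-optimal if and only if every monomial of degree at most four with an odd exponent has mean zero, and

$$\mathrm E z_j^2=\mathrm E z_j^4=a^*,\qquad \mathrm E z_i^2z_j^2=b^*\quad(i\ne j). \tag{2.3}$$

In particular $\mathrm E z_j^2(1-z_j^2)=0$, so every D-optimal design is supported on $\{-1,0,1\}^p$.

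Lemma 1 in the Appendix shows that

$$\frac1{p+3}<\tau<\frac1{p+2}<1-a^*<\frac1{p+1}. \tag{2.4}$$

The mean number of zero coordinates, $p(1-a^*)$, is therefore less than one, and the corners must carry positive mass. The designs in Theorem 1 of He et al. (2022) are uniform on each $\Theta_l$, so they contain all $2^p$ corners. One of them is Kôno's design $\xi_K$, which spreads the masses

$$\lambda_p=a^*\{1-(p-1)\tau\},\qquad\lambda_{p-1}=pa^*\tau,\qquad\lambda_0=1-a^*-a^*\tau \tag{2.5}$$

uniformly over $\Theta_p$, $\Theta_{p-1}$, and $\Theta_0$. These masses are positive by (2.4), and substitution confirms (2.3).

The following bound assumes no symmetry.

**Theorem 1** *(Lower bound). For $p\ge10$, the number of support points of any D-optimal design for Model (2.1) is at least*

$$m+\frac{p(p+1)(p-10)}{6(p+2)}.$$

The reason is that the points with $z_j=0$ have total mass below $1/(p+1)$, yet must form an orthogonal first-order design in the other variables. This forces their individual weights to be small.

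The proof also shows why the standard reduction stops at order $p^3$. By Lemma 1, the points with between one and five zeros carry mass greater than $p/\{3(p+2)\}$. Each nonempty pattern of zeros has mass below $1/(p+1)$, so at least $(1/3-o(1))p$ such patterns occur. If the signs on one of these patterns form an array of strength four, then the two-factor interactions of its nonzero coordinates are orthogonal there. That pattern alone then needs at least $\binom{p-5}{2}$ points.

### 2.3 Step 2: Algorithm and its properties

We thin Kôno's design. The difficulty lies in $\Theta_{p-1}$, where each of the $p$ positions of the zero can be given only about $p$ runs. A product of four distinct variables must then average to zero across positions. However, the product vanishes when the zero falls on one of its own variables, so the cancellation must survive the deletion of these four positions, whichever they are. We lay out the positions along an interval and arrange for cancellation within each of the dyadic pieces that remain after the deletion.

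Let $p\ge9$, and set

$$L=\lceil\log_2p\rceil,\qquad c=\lceil\log_2L\rceil+2,\qquad s=L+2c+1.$$

Associate variable $j$ with the interval $J_j=[(j-1)/p,\,j/p)$. For $\omega\in[0,1)$ with binary digits $\omega_1,\omega_2,\dots$, let $C_e(\omega)$ be the half-open dyadic interval of length $2^{-e}$ that contains $\omega$. Define the *depth* of variable $j$, and the set of variables at each depth, by

$$e_j(\omega)=\max\{e\in\{0,\dots,L\}:C_e(\omega)\cap J_j\neq\emptyset\},\qquad S_e(\omega)=\{j:e_j(\omega)=e\}. \tag{2.6}$$

For $e<L$, the set $S_e(\omega)$ depends only on $\omega_1,\dots,\omega_{e+1}$.

Write $\mathbb F_2$ for the field with two elements. For $0\le e<L$, let $\mathrm{bin}(e)\in\mathbb F_2^{c-2}$ be the vector of binary digits of $e$. Fix an ordering of the irreducible polynomials of each degree over $\mathbb F_2$. For such a polynomial $g$, let $\sigma_r(g)\in\mathbb F_2$ be the sum of the $r$th powers of its roots.

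We describe the design by saying how to draw one point from it.

**Algorithm 1** *Draw $\omega$ uniformly from $[0,1)$. Independently, draw independent uniform bits $\gamma_1,\dots,\gamma_s,\eta_0,\zeta_1,\zeta_2$ and a uniform vector $\boldsymbol\eta\in\mathbb F_2^{c-2}$.*

1. *Append the first $L$ digits of $\omega$ in reverse order: $\gamma_{s+r}=\omega_{L+1-r}$ for $r=1,\dots,L$.*

2. *For each $e<L$, if $j$ is the $r$th smallest element of $S_e(\omega)$, let $g_j$ be the $r$th irreducible polynomial of degree $L+c-e$.*

3. *For each $j$ with $e_j(\omega)<L$, compute in $\mathbb F_2$*
$$h_j=\eta_0+\boldsymbol\eta^T\mathrm{bin}(e_j(\omega))+\sum_{r=1}^{s+L}\gamma_r\,\sigma_{2r-1}(g_j). \tag{2.7}$$
*If $j$ is the $r$th smallest element of $S_L(\omega)$, put $h_j=\zeta_r$.*

4. *Let $\boldsymbol v$ be the corner with $v_j=(-1)^{h_j}$. Let $j(\omega)$ be the index with $\omega\in J_{j(\omega)}$. Obtain $\boldsymbol v'$ from $\boldsymbol v$ by setting coordinate $j(\omega)$ to zero.*

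5. *Independently of the above, return $\boldsymbol v$, $\boldsymbol v'$, or the origin, with the probabilities $\lambda_p$, $\lambda_{p-1}$, and $\lambda_0$ of (2.5).*

Lemma 3 shows that there are enough polynomials for step 2 and that $|S_L(\omega)|\le2$, so the algorithm is well defined. Let $\xi^\circ$ be the distribution of its output. This design is deterministic, and its points and weights can be listed by running through the finitely many cases.

### 2.4 Step 3: Optimality and asymptotic size

**Theorem 2** *(Construction). For $p\ge9$, the design $\xi^\circ$ has the same moments of degree at most five as Kôno's design. In particular, it is D-optimal for Model (2.1). It has at most $2^{14}p^2\lceil\log_2p\rceil^3$ support points.*

Together, Theorems 1 and 2 give

$$\left(\tfrac23-o(1)\right)p^2\le N(p)\le 2^{14}p^2\lceil\log_2p\rceil^3. \tag{2.8}$$

The proof of Theorem 2 rests on a balance between two effects. If the deepest of four variables has depth $e<L$, then fixing their labels uses up $e+1$ digits of $\omega$, and fewer random bits remain to cancel their product. On the other hand, deep variables have labels of low degree, which need fewer bits. The term in $\boldsymbol\eta$ disposes of every case in which the saving would not cover the loss.

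## 3 Exact designs

A subdata of size $k$ with rows in the cube corresponds to an *exact* design, whose weights are multiples of $1/k$. No exact design attains $I^*$. Indeed, $4p^2+12p+17$ is odd and lies strictly between $(2p+3)^2$ and $(2p+5)^2$, so it is not a square and $a^*$ is irrational. An exact design on $\{-1,0,1\}^p$, however, has rational moments.

The construction comes close with few runs. The D-efficiency of a design $\xi$ is $\{\det I(\xi)/\det I^*\}^{1/m}$, and runs may be replicated.

**Theorem 3** *(Exact designs).*

*(i) Let $p\ge9$, and let $q$ be the number of support points of $\xi^\circ$. For every $k>q$, there is an exact design $\xi$ with $k$ runs for which $I(\xi)-(1-q/k)I^*$ is nonnegative definite.*

*(ii) Let $p\ge16$ be a power of two. There is an exact design with $2^{3c}(p^2+2)=O(p^2\log^3p)$ runs and D-efficiency $1-O(p^{-3})$.*

Part (i) is the usual rounding argument (see Pukelsheim & Rieder, 1992), applied to a small support. For comparison with part (ii), guarantees that hold for arbitrary models give D-efficiency $1-O(m/k)$ (Madan et al., 2019). They would need order $p^5$ runs to certify the same accuracy.

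Theorem 3 describes target points for a subdata. Whether a given dataset has rows near those points is a separate question, which we do not address.

## 4 Discussion

### 4.1 The remaining gap

We do not know whether $N(p)=O(p^2)$. Two of the logarithms in (2.8) arise because only about one in $d$ polynomials of degree $d$ is irreducible. The third comes from $\boldsymbol\eta$. We have not optimized the constant, and our count improves on the cubic construction only when $p$ is in the millions.

The difficulty comes from the rarity of zeros, as a comparison with the E-criterion shows. By Theorem 3.1 of Dette and Grigoriev (2014), a design is E-optimal if it satisfies the moment conditions of Section 2.2 with $(a^*,b^*)$ replaced by $(2/5,1/5)$. Let $(\boldsymbol u,\boldsymbol u')$ be a uniformly chosen run of a $\pm1$ array of strength four with $2p$ factors. Return $(\boldsymbol u+\boldsymbol u')/2$ with probability $4/5$, and the origin otherwise. This instance of the thinning of Kuperberg (2006) has the required moments and needs only $O(p^2)$ points.

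### 4.2 Robustness

Suppose that the true mean contains an additional polynomial $\psi$ of degree three. The bias of the least-squares estimator under $\xi$ is then $I(\xi)^{-1}\mathrm E_\xi\,\boldsymbol f(\boldsymbol z)\psi(\boldsymbol z)$, which involves only moments of degree at most five. By Theorem 2, this bias is the same for $\xi^\circ$ as for Kôno's full design with $2^p+p2^{p-1}+1$ points.

## Appendix

Let $\nu(\boldsymbol z)=p-\sum_jz_j^2$. On $\{-1,0,1\}^p$, this is the number of zero coordinates. We use the following consequence of the equivalence theorem of Kiefer and Wolfowitz (1960): at every support point $\boldsymbol z$ of every D-optimal design,

$$\boldsymbol f^T(\boldsymbol z)(I^*)^{-1}\boldsymbol f(\boldsymbol z)=m. \tag{A.1}$$

**Lemma 1** *For $p\ge2$, the inequalities (2.4) hold. Under any D-optimal design,*

$$\operatorname{var}\nu=\frac{2p(a^*)^2}{p+3},\qquad \Pr(1\le\nu\le5)>\frac p{3(p+2)}.$$

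*Proof.* The square root in (2.2) lies strictly between $2p+3$ and $2p+5$, which gives the bounds on $\tau$. Next,

$$1-a^*=\frac{2+(p-1)(p+3)\tau}{(p+1)(p+2)}.$$

The bounds on $\tau$ and the inequality $(p-1)(p+3)<p(p+2)$ place the numerator strictly between $p+1$ and $p+2$. This proves (2.4).

By (2.3) and (2.2),

$$\operatorname{var}\nu=pa^*+p(p-1)b^*-p^2(a^*)^2=pa^*\{p-(p-1)\tau-pa^*\}=p(a^*)^2\left\{\frac{(p+1)(p+2)}{p+3}-p\right\},$$

which is the stated value. The mean $\mu=\mathrm E\nu=p(1-a^*)$ satisfies $p/(p+2)<\mu<1$. Hence

$$\mathrm E\,\nu(6-\nu)=6\mu-\mu^2-\operatorname{var}\nu>5\mu-\frac{2p}{p+2}>\frac{3p}{p+2}.$$

Finally, $\nu(6-\nu)\le9\cdot\mathbb 1\{1\le\nu\le5\}$ for every nonnegative integer $\nu$. ∎

**Lemma 2** *Let $\boldsymbol x$ be a support point of a D-optimal design, with weight $w$. Then $1/w\ge m$. If $\nu(\boldsymbol x)\ge1$, then also $1/w\ge(p+1)\{p+1-\nu(\boldsymbol x)\}$.*

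*Proof.* Every real function $\phi$ satisfies $w\phi(\boldsymbol x)^2\le\mathrm E\phi^2$. First take $\phi(\boldsymbol z)=\boldsymbol f^T(\boldsymbol x)(I^*)^{-1}\boldsymbol f(\boldsymbol z)$. By (A.1), this gives $wm^2\le m$.

Now suppose that $x_j=0$, and take

$$\phi(\boldsymbol z)=(1-z_j^2)\Big(1+\sum_{l\ne j}x_lz_l\Big).$$

Then $\phi(\boldsymbol x)=p+1-\nu(\boldsymbol x)$. On the support we have $(1-z_j^2)^2=1-z_j^2$. The cross terms of $\phi^2$ therefore reduce to monomials of degree at most four with an odd exponent, and these have mean zero. Consequently,

$$\mathrm E\phi^2=\mathrm E\Big[(1-z_j^2)\Big(1+\sum_{l\ne j}x_l^2z_l^2\Big)\Big]\le(1-a^*)\{p+1-\nu(\boldsymbol x)\}.$$

The second claim now follows from $1-a^*<1/(p+1)$. ∎

**Proof of Theorem 1** Write the number of support points as $\sum_iw_i\cdot w_i^{-1}$, where the $w_i$ are the weights. By Lemma 2, $w_i^{-1}\ge m$ at every support point, and $w_i^{-1}\ge(p+1)(p-4)$ at those with $1\le\nu\le5$. The number of support points is thus at least

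$$m+\{(p+1)(p-4)-m\}\Pr(1\le\nu\le5).$$

The term in braces equals $(p+1)(p-10)/2\ge0$. Lemma 1 completes the proof. ∎

**Lemma 3** *Let $p\ge9$. For every $\omega$, we have $|S_L(\omega)|\le2$, and $|S_e(\omega)|\le2^{L-e}$ for $0\le e<L$. For each such $e$, there are at least $2^{L-e}$ irreducible polynomials of degree $L+c-e$ over $\mathbb F_2$.*

*Proof.* For a positive integer $n$, a half-open interval of length at most $n/p$ meets at most $n+1$ of the intervals $J_j$. Since $2^{-L}\le1/p$, we get $|S_L(\omega)|\le2$. If $j\in S_e(\omega)$ with $e<L$, then $J_j$ meets $C_e(\omega)\setminus C_{e+1}(\omega)$. This is an interval of length $2^{-e-1}\le2^{L-e-1}/p$. Hence $|S_e(\omega)|\le2^{L-e-1}+1\le2^{L-e}$.

Since $L\ge4$, we have $4\le c\le L$. The degree $d=L+c-e$ therefore satisfies $5\le d\le2L$. The proper subfields of $\mathbb F_{2^d}$ together contain fewer than $2^{\lfloor d/2\rfloor+1}\le2^{d-1}$ elements. Every other element is a root of an irreducible polynomial of degree $d$. As $2^c\ge4L$, the number of these polynomials is at least

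$$\frac{2^{d-1}}d\ge2^{L-e}\,\frac{2^c}{4L}\ge2^{L-e}.\qquad∎$$

The next lemma is the BCH bound in the form that we need.

**Lemma 4** *Let $G$ be a nonempty set of irreducible polynomials over $\mathbb F_2$, each of degree at least two. Suppose that their degrees sum to $D\le2R$, where $R$ is an integer. Then $\sum_{g\in G}\sigma_{2r-1}(g)=1$ for some $r\in\{1,\dots,R\}$.*

*Proof.* The roots $\alpha_1,\dots,\alpha_D$ of these polynomials are distinct and nonzero. Put $P_r=\sum_i\alpha_i^r=\sum_{g\in G}\sigma_r(g)$. In characteristic two, $P_{2r}=P_r^2$. So if $P_1,P_3,\dots,P_{2R-1}$ all vanished, then $P_1,\dots,P_D$ would vanish as well. The matrix $(\alpha_i^r)_{1\le r,i\le D}$ would then annihilate the all-ones vector. This is impossible, because it is a nonsingular Vandermonde matrix times a nonsingular diagonal matrix. ∎

For $A\subseteq\{1,\dots,p\}$, write $v_A=\prod_{j\in A}v_j$. Let $F_A$ be the event that $A\cap S_L(\omega)=\emptyset$.

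**Lemma 5** *In Algorithm 1, the following statements hold.*

*(i) $\mathrm E(v_A\mid\omega)=0$ whenever $A$ meets $S_L(\omega)$, or $|A|$ is odd, or $|A|=2$.*

*(ii) If $|A|=4$, then $\mathrm E(v_A\mathbb 1_{F_A})=0$.*

*Proof.* We have $v_A=(-1)^H$, where $H=\sum_{j\in A}h_j$. A nonconstant affine function of independent uniform bits is itself a uniform bit. It therefore suffices, after conditioning, to find a free bit whose coefficient in $H$ is one. For each $\omega$ the polynomials $g_j$ are distinct, since different depths use different degrees.

(i) Fix $\omega$. If $A$ meets $S_L(\omega)$, then some $\zeta_r$ has coefficient one. Suppose that it does not. If $|A|$ is odd, then $\eta_0$ has coefficient one. If $|A|=2$, the two polynomials have total degree at most $2(L+c)\le2s$. By Lemma 4, some $\gamma_r$ with $r\le s$ then has coefficient one.

(ii) Split $F_A$ according to the value $e\in\{0,\dots,L-1\}$ of $\max_{j\in A}e_j(\omega)$. The sets $S_0(\omega),\dots,S_e(\omega)$ are determined by $\omega_1,\dots,\omega_{e+1}$. Hence so is the event that this maximum equals $e$.

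Condition on any values of $\omega_1,\dots,\omega_{e+1}$ for which the event occurs. The depths $e_j$ and the polynomials $g_j$, $j\in A$, are then fixed, while $\omega_{e+2},\dots,\omega_L$ remain independent and uniform. Put

$$R=s+L-e-1=2L+2c-e.$$

By step 1 of the algorithm, $\gamma_1,\dots,\gamma_R$ and the entries of $\boldsymbol\eta$ are independent uniform bits, and the $\gamma_r$ with $r>R$ are fixed. By (2.7),

$$H=\text{constant}+\boldsymbol\eta^T\sum_{j\in A}\mathrm{bin}(e_j)+\sum_{r=1}^R\gamma_r\sum_{j\in A}\sigma_{2r-1}(g_j).$$

If $\sum_{j\in A}\mathrm{bin}(e_j)\ne\boldsymbol 0$, then an entry of $\boldsymbol\eta$ has coefficient one.

Otherwise, the largest depth $e$ is the bitwise exclusive-or of the other three depths. The exclusive-or of nonnegative integers is at most their sum, so $\sum_{j\in A}e_j\ge2e$. It follows that

$$\sum_{j\in A}\deg g_j=4(L+c)-\sum_{j\in A}e_j\le4(L+c)-2e=2R.$$

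By Lemma 4, some $\gamma_r$ with $r\le R$ has coefficient one.

In both cases the conditional mean of $v_A$ is zero. Summing over the conditioning values and over $e$ proves (ii). ∎

**Proof of Theorem 2** We show that, up to degree five, $\boldsymbol v$ has the moments of the uniform distribution on $\Theta_p$, and $\boldsymbol v'$ has those of the uniform distribution on $\Theta_{p-1}$. Step 5 of the algorithm then gives the moments of $\xi_K$.

Take a monomial of degree at most five. Let $B$ be the set of variables that appear in it, and let $A\subseteq B$ be the set of those with an odd exponent. The value of the monomial is $v_A$ at $\boldsymbol v$, and $v_A\mathbb 1\{j(\omega)\notin B\}$ at $\boldsymbol v'$.

- If $A$ is empty, the two means are $1$ and $1-|B|/p$, because $j(\omega)$ is uniform on $\{1,\dots,p\}$.
- If $|A|\in\{1,2,3,5\}$, both means are zero by Lemma 5(i), because the indicator is a function of $\omega$.
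- If $|A|=4$, the degree bound forces $B=A$. By Lemma 5(i), the complement of $F_A$ contributes zero to both means. On $F_A$ the indicator equals one, because $j(\omega)\in S_L(\omega)$. By Lemma 5(ii), $F_A$ also contributes zero.

In each case the means agree with those of the two uniform distributions.

It remains to count points. The vector $\boldsymbol v$ is a function of $\omega_1,\dots,\omega_L$ and of $s+c+1$ further bits. It therefore takes at most $2^{L+s+c+1}=2^{2L+3c+2}$ values. Given $\omega_1,\dots,\omega_L$, there are at most two possibilities for $j(\omega)$. For each of them, $\boldsymbol v'$ does not depend on the bit $\zeta_r$ attached to that coordinate. Hence $\boldsymbol v'$ also takes at most $2^{2L+3c+2}$ values. Since $2^L<2p$ and $2^c<8L$, the total including the origin is at most

$$2^{2L+3c+3}+1\le2^{14}p^2L^3.\qquad∎$$

**Proof of Theorem 3** (i) Give $\lceil(k-q)w_i\rceil$ runs to the support point of $\xi^\circ$ with weight $w_i$. This uses at most $k$ runs, and any remaining runs may be placed anywhere. Then $kI(\xi)-(k-q)I^*$ is nonnegative definite.

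(ii) When $p=2^L$, we have $S_L(\omega)=\{j(\omega)\}$. The vector $\boldsymbol v'$ is then a function of $\omega_1,\dots,\omega_L$, $\gamma_1,\dots,\gamma_s$, $\eta_0$, and $\boldsymbol\eta$. These have $2^{3c}p^2$ equally likely joint values. Take one run at $\boldsymbol v'$ for each value, and add $2^{3c+1}$ runs at the origin. Call this design $\xi$.

The origin has weight $\rho=2/(p^2+2)$. By the proof of Theorem 2, $\xi$ satisfies the moment conditions of Section 2.2 with $(a^*,b^*)$ replaced by

$$a=(1-\rho)(1-1/p),\qquad b=(1-\rho)(1-2/p).$$

By (2.4), $a^*=1-1/p+O(p^{-2})$ and $\tau=1/p+O(p^{-2})$. Hence $a-a^*$ and $b-b^*$ are both $O(p^{-2})$.

The regression functions split into four subspaces that are mutually orthogonal under both $\xi$ and $\xi_K$. They contribute the following eigenvalues of $(I^*)^{-1}I(\xi)$.

- The linear terms give $a/a^*=1+O(p^{-2})$, with multiplicity $p$.
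- The interactions give $b/b^*=1+O(p^{-2})$, with multiplicity $\binom p2$.
- The contrasts $\sum_jt_jz_j^2$ with $\sum_jt_j=0$ give $(a-b)/(a^*-b^*)=1+O(p^{-1})$, with multiplicity $p-1$.
- The span of $1$ and $\nu$ gives two eigenvalues equal to $1+O(p^{-1})$. Indeed, under both designs $\nu$ has mean $1+O(p^{-1})$ and variance $2+O(p^{-1})$. The variance is $\rho(1-\rho)(p-1)^2$ under $\xi$, and is given by Lemma 1 under $\xi_K$.

Writing the eigenvalues as $1+\delta_i$, we obtain $\max_i|\delta_i|=O(p^{-1})$ and $\sum_i\delta_i^2=O(p^{-1})$. The support of $\xi$ lies in that of $\xi_K$, so (A.1) gives $\operatorname{tr}\{(I^*)^{-1}I(\xi)\}=m$, that is, $\sum_i\delta_i=0$. Therefore

$$\log\frac{\det I(\xi)}{\det I^*}=\sum_i\{\log(1+\delta_i)-\delta_i\}=O(p^{-1}).$$

Dividing by $m$ and exponentiating gives D-efficiency $1-O(p^{-3})$. ∎
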